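# How Much Can Adaptive Momentum Gain at a Given Learning Rate? An Asymptotically Sharp Factor 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized heavy ball moves along a weighted average of past gradients, so its momentum can be adapted while its learning rate $\alpha$ stays fixed. We determine how much this can gain, with exact gradients, on $L$-smooth $\mu$-strongly convex functions with large condition number $\kappa=L/\mu$. Gradient descent contracts the distance to the minimizer with worst-case exponent about $\alpha\mu$ per step. For each horizon we construct one function on which no momentum rule has an exponent above $\frac32\cdot\frac{\kappa}{\kappa-1}\,\alpha\mu$, apart from a prefactor that depends only on $\kappa$. The bound covers every method whose steps combine past gradients with nonnegative scalar weights of total at most $\alpha$. The method may have unlimited memory and full knowledge of the function. For $\alpha\le 2/(3L)$ and known $\mu$, an explicit nonadaptive schedule attains the exponent $\frac32\alpha\mu$. On quadratics, for the normalized heavy ball with $\alpha\le1/\sqrt{\mu L}$, the corresponding constant is $2+\mathcal O(1/\kappa)$.

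## 1 Introduction

We study the minimization of a function $f:\mathbb R^d\to\mathbb R$ that is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Write $\mathbf g^k=\nabla f(\mathbf x^k)$. Gradient descent (GD),
$$\mathbf x^{k+1}=\mathbf x^k-\alpha\mathbf g^k,$$
has worst-case contraction factor $1-\alpha\mu$ when $\alpha\le1/L$. The normalized heavy ball (NHB), a form of Polyak's method [4], is
$$\mathbf x^{k+1}=\mathbf x^k-\alpha(1-\beta_k)\mathbf g^k+\beta_k(\mathbf x^k-\mathbf x^{k-1}),\qquad \mathbf x^{-1}=\mathbf x^0,\quad\beta_k\in[0,1].\tag{1}$$
The factor $1-\beta_k$ separates the roles of the two parameters. The learning rate limits the total weight given to gradients in one step, and the momentum distributes that weight over the past.

This makes it attractive to keep $\alpha$ and choose $\beta_k$ adaptively. That is the approach of [1], which is guided by the value that is best on quadratics,
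$$\beta^\star=\Big(\frac{1-\alpha\mu}{1+\alpha\mu}\Big)^2.\tag{2}$$
Related rules for the unnormalized method appear in [2, 3]. For $\beta_k\le1-\delta$, the bound stated in [1] contracts the squared distance by $1-2\alpha\delta\mu$ per step, up to an $\mathcal O(\alpha)$ error. This is no faster than GD, and it leaves a question open:

*At a given learning rate, how fast can the best momentum rule converge, and does that rule need to be adaptive?*

### 1.1 Contributions

All results concern exact gradients and worst-case distance to the minimizer.

- **A lower bound for all rules (Theorem 1).** Suppose that each step combines past gradients with nonnegative scalar weights, and that all weights together sum to at most $T$. On one explicit function, which depends only on $\mu$, $L$ and $T$, the relative error is at least $\exp\big(-\frac{3\kappa}{2(\kappa-1)}(1+\mu T)\big)$. The number of steps is unrestricted.
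- **A matching schedule (Theorem 2).** For $\alpha\le2/(3L)$, NHB with a GD warm-up and then a constant momentum, computed from $\alpha\mu$, has relative error at most $67e^{-\frac32\alpha\mu k}$. In this range, adaptivity and extra memory together can improve the exponent by at most the factor $\kappa/(\kappa-1)$.
- **All learning rates (Corollary 1).** Among deterministic methods with nonnegative weights of total at most $\alpha$ per step, the optimal dimension-free exponent is $(1+\mathcal O(\kappa^{-1/2}))\min\{\frac32\alpha\mu,\kappa^{-1/2}\}$, uniformly in $\alpha$.
- **Quadratics (Theorem 3).** For NHB with $\alpha\le1/\sqrt{\mu L}$, no rule improves the exponent of the constant choice (2) by more than a factor $1+\frac1{3(\kappa-1)}$.

### 1.2 Related Works

**Constant momentum.** With constant parameters, the heavy ball does not accelerate on smooth strongly convex functions [6]. Its exact rates are characterized in [8], and its best contraction factor is $1-(8+o(1))/\kappa$ [7]. These results do not cover changing momentum.

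**The closest work.** Aujol, Dossal and Rondepierre [10] obtained sharp function-value rates for the heavy ball differential equation. Pasechnyuk-Vilensky and Takáč [9] found its exact distance exponent. They also showed that it bounds the rate of stationary linear methods with fixed finite memory and second-order slow dynamics.

In the scaling $1-\beta\sim\gamma\kappa^{-1/2}$, $\alpha(1-\beta)L\to y$, their exponent per step is asymptotically $c\kappa^{-1/2}$, where $c\le\gamma/3$ and $c(\gamma-c)\le y$. These inequalities give $c\le3y/(2\gamma)$, which corresponds to $\frac32\alpha\mu$. The number $3/2$ is therefore implicit in [9] for those stationary families. Their hard instances are spirals fitted to a given tuning. Theorem 1 removes stationarity, linearity, finite memory and the scaling assumption for methods with nonnegative weights, and it uses one function for all of them.

**Lower bounds for changing parameters.** The oracle bound of Drori and Taylor [11] covers adaptive methods, but it counts gradient evaluations and ignores the learning rate. At $\alpha=1/L$ it allows an exponent of about $\kappa^{-1/2}$, whereas Theorem 1 allows only $3/(2(\kappa-1))$. Ma and Zhang [12] treat predetermined heavy ball schedules on convex functions, with a chain built for each schedule. Muehlebach and Jordan [13] give continuous-time lower bounds under a different normalization of time.

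Our hard function is a smoothed maximum of affine functions, as in [11]. It opens new coordinates only after a threshold is crossed, as the chains in [12] do. The new ingredients are a threshold on the *total remaining deficit* of the open coordinates, and an accounting of that deficit that remains valid when the iterates oscillate.

### 1.3 Notation

Vectors and matrices are bold. On vectors and their coordinates, superscripts denote time and subscripts denote the coordinate. We write $[a]_+=\max\{a,0\}$ and use the Euclidean norm. For $0<\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension. The minimizer is $\mathbf x^*$ and $\kappa=L/\mu$.

## 2 Motivation and Algorithms

**Averaging methods.** We call a sequence an *averaging trajectory* of $f$ if
$$\mathbf x^{k+1}=\mathbf x^k-\sum_{t=0}^kc_{k,t}\,\mathbf g^t\qquad\text{with all }c_{k,t}\ge0.\tag{3}$$
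Its learning rate at step $k$ and its cumulative learning rate are
$$\alpha_k=\sum_{t\le k}c_{k,t},\qquad T_k=\sum_{j<k}\alpha_j .$$
Nothing is assumed about how the weights are chosen.

Unrolling (1) gives $c_{k,t}=\alpha(1-\beta_t)\prod_{j=t+1}^k\beta_j$, so $\alpha_k=\alpha(1-\prod_{j\le k}\beta_j)\le\alpha$. Every run of NHB is therefore an averaging trajectory with $T_k\le\alpha k$. The form (3) also includes GD with nonnegative step sizes, quasi-hyperbolic momentum [15], and nonnegative mixtures of several momentum buffers. It includes the query points of Nesterov's method and of the triple momentum method [14] as well.

**Cubic momentum.** On $\frac\mu2x^2$, NHB with constant momentum has characteristic polynomial
$$z^2-\big(1+\beta-\alpha\mu(1-\beta)\big)z+\beta.$$
The choice (2) makes the two roots equal. For general functions we instead make one root the square of the other, which is the discrete counterpart of the damping in [10]. For $0<\alpha\mu<1$, let $\theta\in(0,1)$ be the unique solution of
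$$\alpha\mu=\frac{1-\theta^2}{1+\theta+\theta^2}.\tag{4}$$
With $\beta=\theta^3$, the roots are $\theta$ and $\theta^2$.

> **Algorithm 1 (NHB with cubic momentum).**
> Given $\alpha$, $\mu$ and $\mathbf x^0$, compute $\theta$ from (4) and set $J=\lceil1/(\alpha\mu)\rceil$.
> Run (1) with $\beta_k=0$ for $k\le J$ and $\beta_k=\theta^3$ for $k>J$.

## 3 Convergence Analysis

### 3.1 Strongly convex functions

Put $C_\kappa=\dfrac{3\kappa}{2(\kappa-1)}$.

**Theorem 1 (Lower bound).** *Let $0<\mu<L$, $T>0$ and $d=\lceil5C_\kappa(1+\mu T)^2\rceil$. There is a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^d$, with $\mathbf x^*\neq\mathbf 0$, such that every averaging trajectory from $\mathbf x^0=\mathbf 0$ satisfies*
$$\|\mathbf x^k-\mathbf x^*\|\ \ge\ e^{-C_\kappa(1+\mu T_k)}\,\|\mathbf x^0-\mathbf x^*\|\qquad\text{whenever }T_k\le T.\tag{5}$$
*The same bound holds with $\mathbf x^k$ replaced by any point of $\operatorname{span}\{\mathbf g^0,\dots,\mathbf g^k\}$.*

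The function is fixed before the weights are chosen. Hence (5) applies to secant rules, restarts, line searches over the momentum, randomized rules, and the best sequence $\{\beta_k\}$ in hindsight. Averaging or extrapolating the iterates at the end does not help. The dimension does not depend on the number of steps, so the bound also applies when there are far more steps than dimensions.

**Theorem 2 (Upper bound).** *Let $f\in\mathcal F_{\mu,L}$ and $0<\alpha\le2/(3L)$. Algorithm 1 satisfies*
$$\|\mathbf x^k-\mathbf x^*\|\le67\,e^{-\frac32\alpha\mu k}\,\|\mathbf x^0-\mathbf x^*\|\qquad\text{for all }k\ge0.$$

The proof of Theorem 2 uses a standard Lyapunov technique [5, 8]. Its purpose is to show that Theorem 1 is sharp within NHB itself. Fix $\alpha\le2/(3L)$ and $\varepsilon\in(0,1)$. By the two theorems, the least number $K$ of steps in which some momentum rule guarantees relative error $\varepsilon$ on $\mathcal F_{\mu,L}$ satisfies
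$$\frac23\Big(1-\frac1\kappa\Big)\ln\frac1\varepsilon-1\ \le\ \alpha\mu K\ \le\ \frac23\ln\frac1\varepsilon+4 .$$

For larger learning rates we consider the whole class (3). Let $E_K(\alpha)$ be the infimum, over deterministic first-order methods of the form (3) with all $\alpha_k\le\alpha$, of the worst-case ratio $\|\mathbf x^K-\mathbf x^*\|/\|\mathbf x^0-\mathbf x^*\|$ on $\mathcal F_{\mu,L}$.

**Corollary 1 (All learning rates).** *Let $\alpha>0$ and $m=\min\{\frac32\alpha\mu,\kappa^{-1/2}\}$. Then*
$$\ln(1+m)\le\liminf_{K\to\infty}\frac{-\ln E_K(\alpha)}K\le\limsup_{K\to\infty}\frac{-\ln E_K(\alpha)}K\le\frac m{1-\kappa^{-1/2}}.$$

For large $\kappa$ there are thus two regimes. Below $\alpha=\frac23(\mu L)^{-1/2}$ the learning rate limits the speed, and above it the number of gradient evaluations does.

### 3.2 Quadratic functions

Put $Q_\kappa=2\sqrt\kappa\,\operatorname{artanh}(\kappa^{-1/2})$. The power series of $\operatorname{artanh}$ gives $2<Q_\kappa\le2+\frac2{3(\kappa-1)}$.

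**Theorem 3 (Quadratic case).** *Let $0<\mu<L$ and $K\ge1$. There are a quadratic $f\in\mathcal F_{\mu,L}$ on $\mathbb R^{K+1}$ and a point $\mathbf x^0\ne\mathbf x^*$ such that, for every $\alpha>0$ and every sequence $\{\beta_k\}\subset[0,1]$, the iterates of (1) satisfy*
$$\|\mathbf x^k-\mathbf x^*\|\ge e^{-Q_\kappa\alpha\mu k}\,\|\mathbf x^0-\mathbf x^*\|\qquad\text{for }0\le k\le K.$$

The matching upper bound is classical [4]. Let $\alpha\le1/\sqrt{\mu L}$ and $\beta_k=\beta^\star$. For every curvature in $[\mu,L]$, both characteristic roots then have modulus $\sqrt{\beta^\star}$. The exponent is therefore $2\operatorname{artanh}(\alpha\mu)\ge2\alpha\mu$, and it equals $Q_\kappa\alpha\mu$ at $\alpha=1/\sqrt{\mu L}$.

**Remark (General convex case).** When $\mu=0$, momentum gains nothing in the last iterate, by the example of Drori and Teboulle [16]. Take the one-dimensional Huber function with curvature $L$ and slope $G=LR/(2LT+1)$, and start at $x^0=R$. Every averaging trajectory with $T_k\le T$ has $x^k\ge R-GT$, so
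$$f(x^k)-\min f\ge \frac{LR^2}{4LT+2}.$$
For $T=\alpha k$ and $\alpha\le1/L$, this is exactly the upper bound proved for GD in [16].

## 4 Conclusion

At a fixed learning rate $\alpha\le2/(3L)$ and for large $\kappa$, the best momentum rule for NHB multiplies the worst-case exponent of GD by $3/2$ on smooth strongly convex functions and by $2$ on quadratics. Schedules fixed in advance attain both factors when $\mu$ is known. An adaptive rule may remove the need to know $\mu$, or do better on a particular instance, but it cannot improve these constants.

We have not determined the exact constant at finite $\kappa$ in Theorem 1. The theorem does not cover negative or coordinate-wise weights, and we make no claim about the noise floor of stochastic methods. Theorem 3 is proved for NHB only, and we leave open whether longer memory beats $2$ on quadratics.

## References

[1] Z. Wen, X. Deng, T. Sun, D. Li. Normalized stochastic heavy ball with adaptive momentum. ECAI, 2023. (The source paper. Only its appendix was available to us, and the bibliographic details are from memory.)

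[2] T. Sun, H. Ling, Z. Shi, D. Li, B. Wang. Training deep neural networks with adaptive momentum inspired by the quadratic optimization. arXiv:2110.09057.

[3] S. Saab Jr., S. Phoha, M. Zhu, A. Ray. An adaptive Polyak heavy-ball method. *Machine Learning* 111, 2022.

[4] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.

[5] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[6] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[7] M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.

[8] D. Pasechnyuk-Vilensky, M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912.

[9] D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

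[10] J.-F. Aujol, C. Dossal, A. Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. *SIAM J. Optim.* 32, 2022.

[11] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68, 2022. arXiv:2101.09740.

[12] J. Ma, J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

[13] M. Muehlebach, M. I. Jordan. Continuous-time lower bounds for gradient-based algorithms. ICML, 2020.

[14] B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.* 2, 2018.

[15] J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. ICLR, 2019.

[16] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.

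[17] I. Győri, G. Ladas. *Oscillation Theory of Delay Differential Equations.* Oxford, 1991.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[19] A. Taylor, F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. COLT, 2019.

[20] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

## Appendix

Lemmas 1–4 are used for Theorem 1, Lemmas 5–6 for Theorem 2, and Lemmas 7–8 for Theorem 3.

**The hard function.** In Lemmas 1–4 we take $\mu=1$, $L=\kappa$ and $\ell=\kappa-1$. Fix $d\ge1$ and $\rho\in(0,1)$, and set
$$q=\rho^2,\qquad\mathbf D=\operatorname{diag}(\rho,\rho^2,\dots,\rho^d),\qquad\mathbf x^*=\mathbf D\mathbf 1 .$$
For $j=0,\dots,d$, define the box
$$B_j=\{\mathbf w\in\mathbb R^d:\ 0\le w_i\le\rho q^{j-i}\text{ for }i\le j,\quad w_i=-1\text{ for }i>j\}.$$
Let $W$ be the convex hull of $B_0\cup\dots\cup B_d$, and put
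$$f(\mathbf x)=\frac12\|\mathbf x-\mathbf x^*\|^2+\max_{\mathbf w\in W}\Big\{\langle\mathbf D\mathbf w,\mathbf x^*-\mathbf x\rangle-\frac{\|\mathbf D\mathbf w\|^2}{2\ell}\Big\}.\tag{6}$$
Let $\mathbf w(\mathbf x)$ be the unique maximizer. Let $n(\mathbf x)$ be the largest $i$ with $w_i(\mathbf x)>-1$, or $0$ if there is none. The *deficit* of $\mathbf x$ is $\mathbf r(\mathbf x)=\mathbf D^{-1}(\mathbf x^*-\mathbf x)$, so $r_i(\mathbf x)=1$ exactly when $x_i=0$. Finally, put
$$b=\frac\rho{1-q},\qquad\Delta=1+\frac1\ell\Big(\frac{\kappa\rho}{1-\rho}+b\Big).$$

These two constants explain the factor $3/2$. For $\rho=e^{-\nu}$ with $\nu$ small and $\kappa$ large, we have $\Delta\approx1/\nu$ and $b\approx1/(2\nu)$. We will show that coordinates open at speed at most $\Delta+b$ per unit of cumulative learning rate. Each one gains a factor of about $e^{-\nu}$.

**Lemma 1.** *The function (6) belongs to $\mathcal F_{1,\kappa}$, its minimizer is $\mathbf x^*$, and*
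$$\nabla f(\mathbf x)=-\mathbf D\big(\mathbf r(\mathbf x)+\mathbf w(\mathbf x)\big).\tag{7}$$
*Every $\mathbf w\in W$ satisfies $w_i\ge-1$ for all $i$, and $\sum_i[w_i]_+\le b$.*

*Proof.* Completing the square shows that $\mathbf D\mathbf w(\mathbf x)$ is the projection of $\ell(\mathbf x^*-\mathbf x)$ onto the compact convex set $\mathbf DW$. It is therefore $\ell$-Lipschitz in $\mathbf x$. The second term of (6) is a maximum of affine functions with a unique maximizer. Hence it is convex and differentiable, with gradient $-\mathbf D\mathbf w(\mathbf x)$. This gives (7) and $f\in\mathcal F_{1,\kappa}$. Since $\mathbf 0\in B_d$, we have $\mathbf w(\mathbf x^*)=\mathbf 0$, so $\nabla f(\mathbf x^*)=\mathbf 0$.

The last two inequalities hold on each $B_j$ and are preserved by convex combinations. □

**Lemma 2.** *If $n=n(\mathbf x)\ge1$ and $x_n=0$, then $\sum_{i\le n}[r_i(\mathbf x)]_+\le\Delta$.*

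*Proof.* Write $\mathbf r=\mathbf r(\mathbf x)$, $\mathbf w=\mathbf w(\mathbf x)$, $\mathbf a=\ell\mathbf r-\mathbf w$ and $S_j=\sum_{i\le j}[a_i]_+$. The expression maximized in (6) is $\sum_iq^i\big(w_ir_i-w_i^2/(2\ell)\big)$. By first-order optimality, $\mathbf w$ also maximizes the linear function $\Lambda(\mathbf v)=\sum_iq^ia_iv_i$ over $W$. The maximum of $\Lambda$ over $B_j$ is
$$A_j=\rho q^jS_j-\sum_{i>j}q^ia_i .$$

Write $\mathbf w$ as a convex combination $\sum_j\lambda_j\mathbf v^{(j)}$ with $\mathbf v^{(j)}\in B_j$. Then $w_i>-1$ if and only if $\lambda_j>0$ for some $j\ge i$. Hence $\lambda_n>0$, and so $\mathbf v^{(n)}$ maximizes $\Lambda$ over $W$. In particular,
$$0\le A_n-A_{n-1}=q^n\big(a_n+\rho[a_n]_+\big)-\rho q^{n-1}(1-q)S_{n-1}.$$
Since $r_n=1$ and $w_n\ge-1$, we have $a_n\le\kappa$. Therefore
$$S_{n-1}\le\frac{q(1+\rho)\kappa}{\rho(1-q)}=\frac{\kappa\rho}{1-\rho}.$$
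Finally, $\ell[r_i]_+\le[a_i]_++[w_i]_+$. Sum this over $i<n$, use Lemma 1, divide by $\ell$, and add $r_n=1$. □

The deficits of a trajectory can grow again after they have become small. This produces large gradients, which a method may store and reuse. The next lemma shows that they cannot speed up the opening of coordinates, by comparing each deficit with a monotone sequence. It is a discrete version of a comparison argument from the theory of delay equations; see [17].

**Lemma 3.** *Let $c_{k,t}\ge0$ and $w_t\in\mathbb R$ for $\tau\le t\le k$. Define scalar sequences by $r_\tau=s_\tau=1$ and*
$$r_{k+1}=r_k-\sum_{t=\tau}^kc_{k,t}(r_t+w_t),\qquad s_{k+1}=\Big[s_k-\sum_{t=\tau}^kc_{k,t}\big(s_t+[w_t]_+\big)\Big]_+ .$$
*Then $\{s_k\}$ is nonnegative and nonincreasing, and $s_k\le[r_k]_+$ for all $k\ge\tau$.*

*Proof.* The first two claims are immediate. For the third, it suffices to consider an index $K$ with $s_K>0$. Then $s_\tau,\dots,s_K$ are all positive, so the outer positive part is inactive in the recursions that define them. Put $\chi_k=(r_k-s_k)/s_k$ for $\tau\le k\le K$.

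Suppose that $0=\chi_\tau\le\dots\le\chi_k$ for some $k<K$. Subtract the two recursions and use $w_t\le[w_t]_+$ to get
$$r_{k+1}-s_{k+1}\ \ge\ \chi_ks_k-\sum_{t=\tau}^kc_{k,t}\chi_ts_t\ \ge\ \chi_k\Big(s_k-\sum_{t=\tau}^kc_{k,t}s_t\Big)\ \ge\ \chi_ks_{k+1}.$$
Thus $\chi_{k+1}\ge\chi_k$. By induction $\chi_K\ge0$, which means $r_K\ge s_K$. □

**Lemma 4.** *Consider an averaging trajectory of (6) from $\mathbf x^0=\mathbf 0$, and let $n_k=\max_{t\le k}n(\mathbf x^t)$. Then $\mathbf g^0,\dots,\mathbf g^k$ vanish in all coordinates $i>n_k$, and*
$$n_k\le\Delta+(\Delta+b)T_k.\tag{8}$$

*Proof.* Write $\mathbf r^k=\mathbf r(\mathbf x^k)$ and $\mathbf w^k=\mathbf w(\mathbf x^k)$. By (3) and (7),
$$\mathbf r^0=\mathbf 1,\qquad\mathbf r^{k+1}=\mathbf r^k-\sum_{t\le k}c_{k,t}(\mathbf r^t+\mathbf w^t).$$
Let $\tau_i=\min\{k:n_k\ge i\}$, which may be infinite. For $t<\tau_i$ we have $w_i^t=-1$. By induction, $r_i^t=1$ for $t\le\tau_i$ and $g_i^t=0$ for $t<\tau_i$. This proves the first claim.

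For each $i$ with $\tau_i<\infty$, the sequence $\{r_i^k\}_{k\ge\tau_i}$ obeys the recursion of Lemma 3 with $\tau=\tau_i$ and inputs $w_i^t$. Let $\{s_i^k\}_{k\ge\tau_i}$ be its comparison sequence. We claim that
$$\sum_{i\le n_k}s_i^k\le\Delta\qquad\text{for every }k.\tag{9}$$
This is trivial if $n_k=0$. Otherwise let $n=n_k$ and $t=\tau_n\le k$. Then $n(\mathbf x^t)=n$ and $x_n^t=0$, and $\tau_i\le t$ for all $i\le n$. Lemmas 3 and 2 give
$$\sum_{i\le n}s_i^k\le\sum_{i\le n}s_i^t\le\sum_{i\le n}[r_i^t]_+\le\Delta,$$
which proves (9).

For $i\le n_k$, the definition of the comparison sequence gives
$$1-s_i^k\le\sum_{j=\tau_i}^{k-1}\sum_{t=\tau_i}^jc_{j,t}\big(s_i^t+[w_i^t]_+\big).$$
Sum over $i\le n_k$, and note that $\tau_i\le t$ is equivalent to $i\le n_t$. Using (9) on both sides, together with Lemma 1, we obtain
$$n_k-\Delta\ \le\ \sum_{j<k}\sum_{t\le j}c_{j,t}\sum_{i\le n_t}\big(s_i^t+[w_i^t]_+\big)\ \le\ (\Delta+b)T_k.\qquad\square$$

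We now return to general $\mu$ and $f\in\mathcal F_{\mu,L}$. Put $\mathbf y^k=\mathbf x^k-\mathbf x^*$ and $F_k=f(\mathbf x^k)-\min f$. A convex function $\varphi$ with $M$-Lipschitz gradient satisfies [18, Theorem 2.1.5]
$$\varphi(\mathbf x')\ge\varphi(\mathbf x)+\langle\nabla\varphi(\mathbf x),\mathbf x'-\mathbf x\rangle+\frac1{2M}\|\nabla\varphi(\mathbf x')-\nabla\varphi(\mathbf x)\|^2.\tag{10}$$
The next lemma is a GD potential of a known type [19].

**Lemma 5.** *For GD with $\alpha\le1/L$, the quantity $P_j=\|\mathbf y^j\|^2+2\alpha jF_j+\alpha^2j^2\|\mathbf g^j\|^2$ is nonincreasing.*

*Proof.* Apply (10) to $f$ with $M=1/\alpha$. The choices $(\mathbf x,\mathbf x')=(\mathbf x^j,\mathbf x^*)$ and $(\mathbf x^{j+1},\mathbf x^j)$ give
$$\|\mathbf y^{j+1}\|^2\le\|\mathbf y^j\|^2-2\alpha F_j,\qquad F_{j+1}\le F_j-\frac\alpha2\big(\|\mathbf g^j\|^2+\|\mathbf g^{j+1}\|^2\big).$$
Adding (10) for the two orderings of $\mathbf x^j,\mathbf x^{j+1}$ gives $\langle\mathbf g^j-\mathbf g^{j+1},\mathbf g^{j+1}\rangle\ge0$. Hence $\|\mathbf g^{j+1}\|\le\|\mathbf g^j\|$, and
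$$P_{j+1}-P_j\le\alpha^2\big((j^2+j)\|\mathbf g^{j+1}\|^2-(j^2+j+1)\|\mathbf g^j\|^2\big)\le0.\qquad\square$$

**Lemma 6.** *Let $\alpha\le2/(3L)$, let $\theta$ solve (4), and put $\eta=\alpha(1-\theta^3)$. Define*
$$h_k=F_k-\frac\mu2\|\mathbf y^k\|^2\ge0,\qquad\mathbf z^k=\mathbf y^k-\theta^2\mathbf y^{k-1},\qquad V_k=\|\mathbf z^k\|^2+2\theta\eta h_{k-1}.$$
*If step $k$ of (1) uses $\beta_k=\theta^3$, then $V_{k+1}\le\theta^2V_k$. Moreover, $\theta\le e^{-\frac32\alpha\mu}$.*

*Proof.* The function $h(\mathbf x)=f(\mathbf x)-\min f-\frac\mu2\|\mathbf x-\mathbf x^*\|^2$ is convex, has an $(L-\mu)$-Lipschitz gradient, and attains its minimum $0$ at $\mathbf x^*$. Let $\mathbf u^k=\nabla h(\mathbf x^k)$. By (4),
$$\eta\mu=(1-\theta)(1-\theta^2),\qquad1+\theta^3-\eta\mu=\theta+\theta^2.\tag{11}$$
So (1) becomes $\mathbf z^{k+1}=\theta\mathbf z^k-\eta\mathbf u^k$.

Write $\mathbf z^k=(1-\theta^2)\mathbf y^k+\theta^2(\mathbf y^k-\mathbf y^{k-1})$. Applying (10) to the first part and convexity to the second gives
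$$\langle\mathbf u^k,\mathbf z^k\rangle\ge h_k-\theta^2h_{k-1}+\frac{1-\theta^2}{2(L-\mu)}\|\mathbf u^k\|^2 .$$
Expanding $\|\mathbf z^{k+1}\|^2$, we obtain
$$V_{k+1}\le\theta^2V_k+\eta\Big(\eta-\frac{\theta(1-\theta^2)}{L-\mu}\Big)\|\mathbf u^k\|^2.$$
By (11), the last coefficient is nonpositive exactly when $1-\theta\le\mu/L$. Since $3(1+\theta)\ge2(1+\theta+\theta^2)$, equation (4) gives $1-\theta\le\frac32\alpha\mu\le\mu/L$, as required.

Finally, write $\theta=e^{-s}$. Then (4) reads $\alpha\mu=2\sinh s/(1+2\cosh s)$. Comparing Taylor coefficients gives $3\sinh s\le s(1+2\cosh s)$, so $s\ge\frac32\alpha\mu$. □

On a quadratic with Hessian $\mathbf A$, iteration (1) gives $\mathbf y^k=p_k(\mathbf A)\mathbf y^0$. Here $p_{-1}=p_0=1$ and
$$p_{k+1}(\lambda)-p_k(\lambda)=\beta_k\big(p_k(\lambda)-p_{k-1}(\lambda)\big)-\eta_k\lambda p_k(\lambda),\qquad\eta_k=\alpha(1-\beta_k).\tag{12}$$

**Lemma 7.** *If all $\beta_j\in[0,1)$, then $p_k(\lambda)=\prod_{i=1}^k(1-v_i\lambda)$, where $v_i>0$ and $\sum_iv_i\le\alpha k$.*

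*Proof.* The monic polynomials $\tilde p_k=p_k/\prod_{j<k}(-\eta_j)$ satisfy $\tilde p_1=\lambda-1/\eta_0$ and
$$\tilde p_{k+1}=\Big(\lambda-\frac{1+\beta_k}{\eta_k}\Big)\tilde p_k-\frac{\beta_k}{\eta_k\eta_{k-1}}\,\tilde p_{k-1}\qquad(k\ge1).$$
Since $\beta_k/(\eta_k\eta_{k-1})\ge0$, they are characteristic polynomials of real symmetric tridiagonal matrices. Their roots are therefore real.

For $\lambda\le0$, induction in (12) gives $p_k(\lambda)\ge p_{k-1}(\lambda)\ge1$, so the roots are positive. Also $p_k(0)=1$. Differentiating (12) at $0$ and using induction gives $0\le p_k'(0)-p_{k+1}'(0)\le\alpha$. Hence $\sum_iv_i=-p_k'(0)\le\alpha k$. □

The measure in the next lemma is, in the variable $1/\lambda$, an equilibrium measure in a linear external field; see [20] for the general theory.

**Lemma 8.** *There is a probability measure $\omega$ on $[\mu,L]$, with a density, such that*
$$\int\ln|1-v\lambda|\,d\omega(\lambda)\ge-Q_\kappa\mu v\qquad\text{for all }v\ge0.$$

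*Proof.* Put $v_\pm=\frac12(\frac1\mu\pm\frac1L)$ and $s_0=2\operatorname{artanh}(\kappa^{-1/2})$. Then $\cosh s_0=v_+/v_-$ and $v_-\sinh s_0=(\mu L)^{-1/2}$. Let $t=s_0/\sinh s_0\in(0,1)$. Define $\omega$ as the law of $\lambda=1/(v_++v_-\cos\phi)$, where $\phi$ has density $(1+t\cos\phi)/\pi$ on $[0,\pi]$.

Write a real number $\xi$ as $(\zeta+\zeta^{-1})/2$ with $0<|\zeta|\le1$. The expansion
$$\ln\big(2|\xi-\cos\phi|\big)=-\ln|\zeta|-2\sum_{n\ge1}\frac{\operatorname{Re}\zeta^n}n\cos n\phi$$
converges in $L^2[0,\pi]$. Its integral against the density above is $U(\xi)=-\ln|\zeta|-t\operatorname{Re}\zeta$. Hence
$$U(\xi)+t\xi=\begin{cases}0,&|\xi|\le1,\\ s\pm t\sinh s,&\xi=\pm\cosh s,\ s\ge0.\end{cases}$$
This expression vanishes at $\xi_0=-\cosh s_0$. By convexity of $\sinh$ on $[0,s_0]$, it is nonnegative for all $\xi\ge\xi_0$.

For $v\ge0$, take $\xi=\xi_0+v/v_-$. Then $1-v\lambda=(\cos\phi-\xi)/(\cos\phi-\xi_0)$, and
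$$\int\ln|1-v\lambda|\,d\omega=U(\xi)-U(\xi_0)\ge-\frac{tv}{v_-}=-s_0\sqrt{\mu L}\,v=-Q_\kappa\mu v.\qquad\square$$

**Proof of Theorem 1.** Dividing $f$ by $\mu$ and multiplying all weights by $\mu$ leaves the trajectories unchanged. We may therefore assume $\mu=1$. Take the function (6) with $\rho=e^{-\nu}$ and $\nu=1/(4(1+T))$.

We have $\rho/(1-\rho)=1/(e^\nu-1)\le1/\nu$ and $b=1/(2\sinh\nu)\le1/(2\nu)$. Hence
$$\nu\Delta\le\nu+\frac{\kappa+1/2}{\kappa-1}=\nu+C_\kappa-\frac12,\qquad\nu(\Delta+b)\le\nu+C_\kappa .$$
Let $T_k\le T$. By (8) and the choice of $d$,
$$\nu n_k\le(C_\kappa+\nu)(1+T_k)-\frac12\le C_\kappa(1+T_k)-\frac14,$$
$$\nu d\ge\frac54C_\kappa(1+T)\ge C_\kappa(1+T_k)+\frac14.$$
In particular $n_k<d$.

By Lemma 4, every $\mathbf x\in\operatorname{span}\{\mathbf g^0,\dots,\mathbf g^k\}$ vanishes in the coordinates $i>n_k$. This includes $\mathbf x=\mathbf x^k$. Therefore
$$\frac{\|\mathbf x-\mathbf x^*\|^2}{\|\mathbf x^*\|^2}\ge\frac{\sum_{i=n_k+1}^dq^i}{\sum_{i=1}^dq^i}\ge q^{n_k}-q^d\ge\big(e^{1/2}-e^{-1/2}\big)e^{-2C_\kappa(1+T_k)}.$$
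Since $e^{1/2}-e^{-1/2}>1$, this proves (5). □

**Proof of Theorem 2.** Let $R=\|\mathbf y^0\|$. Lemma 5 gives $P_k\le R^2$, and hence $\|\mathbf y^k\|\le R$, for $k\le J+1$.

We have $\mathbf z^{J+1}=(1-\theta^2)\mathbf y^J-\alpha\mathbf g^J$ and $\langle\mathbf y^J,\mathbf g^J\rangle\ge0$. Equations (4) and (11) give $\alpha\le(1-\theta^2)/\mu$ and $2\theta\eta\le(1-\theta^2)^2/\mu$. Since $h_J\le F_J$ and $\alpha J\ge1/\mu$,
$$V_{J+1}\le(1-\theta^2)^2\Big(\|\mathbf y^J\|^2+\frac{\|\mathbf g^J\|^2}{\mu^2}+\frac{F_J}\mu\Big)\le(1-\theta^2)^2P_J\le(1-\theta^2)^2R^2.$$
By Lemma 6, $\|\mathbf z^k\|\le(1-\theta^2)\theta^{k-J-1}R$ for $k\ge J+1$. Induction in $\mathbf y^{k+1}=\theta^2\mathbf y^k+\mathbf z^{k+1}$ then gives
$$\|\mathbf y^k\|\le(1+\theta)\theta^{k-J-1}R\qquad(k\ge J+1).$$
Thus $\|\mathbf y^k\|\le2e^{-\frac32\alpha\mu(k-J-1)}R$ for every $k\ge0$. Finally, $\alpha\mu(J+1)\le1+2\alpha\mu\le7/3$ and $2e^{7/2}<67$. □

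**Proof of Theorem 3.** Let $\lambda_i\in[\mu,L]$ and $\omega_i>0$ be the nodes and weights of the $(K+1)$-point Gauss quadrature rule for the measure $\omega$ of Lemma 8. This rule is exact for polynomials of degree at most $2K+1$. Take $f(\mathbf x)=\frac12\sum_i\lambda_ix_i^2$ and $x_i^0=\sqrt{\omega_i}$, so that $\mathbf x^*=\mathbf 0$ and $\|\mathbf x^0\|=1$.

Suppose first that all $\beta_j<1$. For $k\le K$, Jensen's inequality and Lemmas 7 and 8 give
$$\|\mathbf x^k\|^2=\int p_k^2\,d\omega\ \ge\ \exp\Big(2\sum_{i=1}^k\int\ln|1-v_i\lambda|\,d\omega\Big)\ \ge\ e^{-2Q_\kappa\alpha\mu k}.$$
Since $\mathbf x^k$ is continuous in $(\beta_0,\dots,\beta_{k-1})$, the bound extends to all $\beta_j\in[0,1]$. □

**Proof of Corollary 1.** Theorem 1 with $T=\alpha K$ gives $E_K(\alpha)\ge e^{-C_\kappa(1+\alpha\mu K)}$. By [11, Corollary 3], every deterministic method with $K$ first-order oracle calls has worst-case distance ratio at least $\kappa^{-1/4}(1-\kappa^{-1/2})^K$ on $\mathcal F_{\mu,L}$. The upper limit is therefore at most
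$$\min\Big\{\frac{\frac32\alpha\mu}{1-\kappa^{-1}},\ -\ln(1-\kappa^{-1/2})\Big\}\le\frac m{1-\kappa^{-1/2}}.$$

For the lower limit, let $\sigma=m/(1+m)$, $\vartheta=1-\sigma$ and $L'=\mu/\sigma^2\ge L$. The triple momentum method for $\mathcal F_{\mu,L'}$ starts from $\boldsymbol\xi^{-1}=\boldsymbol\xi^0=\mathbf x^0$ and iterates
$$\mathbf x^k=\boldsymbol\xi^k+\gamma(\boldsymbol\xi^k-\boldsymbol\xi^{k-1}),\qquad\boldsymbol\xi^{k+1}=\boldsymbol\xi^k+\beta(\boldsymbol\xi^k-\boldsymbol\xi^{k-1})-\eta\mathbf g^k,$$
where now $\eta=(1+\vartheta)/L'$, $\beta=\vartheta^2/(2-\vartheta)$ and $\gamma=\beta/(1+\vartheta)$.

By [14, Theorem 1], the point $(\boldsymbol\xi^k-\vartheta^2\boldsymbol\xi^{k-1})/(1-\vartheta^2)$ lies within $\mathcal O(\vartheta^k)\|\mathbf x^0-\mathbf x^*\|$ of $\mathbf x^*$, uniformly over $\mathcal F_{\mu,L'}\supset\mathcal F_{\mu,L}$. Summing a geometric series gives the same order of bound for $\boldsymbol\xi^k$, and hence for $\mathbf x^k$. Moreover,
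$$\mathbf x^{k+1}-\mathbf x^k=-(1+\gamma)\eta\,\mathbf g^k-\big((1+\gamma)\beta-\gamma\big)\eta\sum_{t<k}\beta^{k-1-t}\mathbf g^t .$$
The weights are nonnegative because $\gamma\le\beta$. Their sum is at most
$$\frac\eta{1-\beta}=\frac{\sigma(1+\sigma)(2-\sigma)}{\mu(3-\sigma)}\le\frac{2m}{3\mu}\le\alpha.$$
So the method has the form (3) with $\alpha_k\le\alpha$, and its exponent is at least $-\ln\vartheta=\ln(1+m)$. □
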